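\documentclass[reqno]{amsart}
\usepackage{amssymb,enumerate}

\newcommand*{\abs}[1]{\left|#1\right|}
\newcommand*{\norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Wt}{\widetilde W}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\allowdisplaybreaks[1]

\begin{document}
\title[Optimal rate exponents for drift estimation with mBm]{Optimal rate exponents in drift parameter estimation for multifractional Brownian motion with a smooth oscillating Hurst function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find, up to factors $T^{o(1)}$, the optimal accuracy of drift estimation on $[0,T]$ in the linear model and in the mean-reverting Ornstein--Uhlenbeck model driven by harmonizable multifractional Brownian motion. The Hurst function is known, has bounded derivatives of all orders, and runs through its whole range $[h_1,h_2]\subset(0,1)$, $h_1<h_2$, on every time interval of some fixed length. In the Ornstein--Uhlenbeck model the optimal error is $T^{-h_2-1/2+o(1)}$, as opposed to $T^{-1/2}$ for a constant Hurst index. In the linear model it is $T^{-\rho+o(1)}$, where $\rho=\rho(h_1,h_2)\in(1-h_1,3/2]$ is the value of an extremal problem for Green potentials. The lower bounds rest on a long-time estimate of the Cameron--Martin norm, which we derive from the maximum principle for a fractional Laplacian of variable order.
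\end{abstract}

\maketitle

\section{Introduction}

We determine how fast the parameter $\theta$ can be estimated in the two models
\[
X_t=\theta t+Y_t\qquad\text{and}\qquad X_t=x_0+\theta\int_0^tX_s\,ds+Y_t,\qquad 0\le t\le T,
\]
where $Y$ is a harmonizable multifractional Brownian motion (mBm), and $\theta<0$ in the second model. The Hurst function $H$ is known and smooth. It oscillates, in the sense that it runs through its range $[h_1,h_2]$ on each time interval of some fixed length. Every nonconstant smooth periodic function is of this kind. In the linear model the optimal error is $T^{-\rho+o(1)}$, where $\rho$ depends only on $h_1$ and $h_2$ and is defined by the extremal problem \eqref{rho}. In the Ornstein--Uhlenbeck model it is $T^{-h_2-1/2+o(1)}$. In both cases the rate is strictly better than for any fractional Brownian motion (fBm) with index in $[h_1,h_2]$.

For fBm with index $h$, the maximum likelihood estimator has error of order $T^{h-1}$ in the linear model \cite{NVV}. In the mean-reverting Ornstein--Uhlenbeck model the rate is $T^{-1/2}$, see \cite{KL,BK,HN}. Chen and Zhou \cite{CZ} obtained the latter rate for a class of Gaussian noises with covariance close to that of fBm. The explosive case $\theta>0$ with general Gaussian noise was treated in \cite{EEO}. The multifractional models were studied by Dozzi, Kozachenko, Mishura and Ralchenko \cite{DKMR}, whose paper is our starting point. In the linear model they used the estimator $X_T/T$, which has error of order $T^{H_T-1}$. In the Ornstein--Uhlenbeck model with $h_1>1/2$ they proved that the least squares estimator is strongly consistent for $\theta>0$ and consistent for $\theta=0$, and they left the case $\theta<0$ open. Later results on linear models with Gaussian noise having nonstationary increments \cite{MRS}, and on a singular equation whose noise may be multifractional \cite{MRY}, concern the construction and consistency of estimators. We know of no published optimal rate for either model with an oscillating $H$. The gain is substantial. If $H$ oscillates between $0.6$ and $0.8$, the error of $X_T/T$ varies between $T^{-0.4}$ and $T^{-0.2}$, whereas $\rho>1.06$; the optimal exponent in the mean-reverting model is $1.3$.

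The reason for the gain is that $Y$ coincides with an fBm on each level set of $H$, and all these fBm's are driven by the same white noise. By combining several levels one can cancel the low frequencies of the noise while keeping the drift. The exponent $\rho$ measures how far this cancellation can go. Our estimators need only H\"older continuity of $H$; smoothness is used to prove that they cannot be improved. The Ornstein--Uhlenbeck estimator and its error bound are valid for every real $\theta$, but we claim optimality only for $\theta<0$.

Several of our tools are classical. Weighted Fekete points are treated in \cite{ST}, and the exponential sums of Section~\ref{sec:pot} are relatives of the M\"untz--Legendre polynomials \cite{BE}. Extremal problems of this type entered Gaussian prediction theory with Rosenblatt's work \cite{Ros}. The operator used in Section~\ref{sec:mbm} is, up to sign, the generator of the stable-like process of Bass \cite{Bass}. The result closest to our Cameron--Martin estimate is the Girsanov theorem of Harang, Nilssen and Proske \cite{HNP} for Riemann--Liouville mBm. Their bounds grow exponentially with the time horizon, while we need the correct power of $T$.

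Section~\ref{sec:pot} defines $\rho$ and contains the deterministic auxiliary results. Section~\ref{sec:mbm} is devoted to bounds for mBm. The two statistical results, Theorems~\ref{th:lin} and~\ref{th:ou}, are stated and proved in Section~\ref{sec:est}. The letters $c$ and $C$ denote positive constants, which may depend on fixed parameters but not on the large parameters $T$, $R$ and $\ell$.

\section{An extremal problem for Green potentials and associated exponential sums}\label{sec:pot}

\subsection{Definition and properties of the exponent}
Let $0<h_1<h_2<1$. Put
\[
a=1-h_2,\qquad b=1-h_1,\qquad E_K=\bigcup_{k=0}^K[2k+a,2k+b],\qquad E=\bigcup_{K}E_K,
\]
and define $q$ on $E$ by
\begin{equation}\label{q}
s+q(s)=2k+\tfrac32,\qquad s\in[2k+a,2k+b].
\end{equation}
The Green function of the right half-plane with pole $s>0$ is $G(z,s)=\log\abs{\frac{z+s}{z-s}}$. Write $V^\lambda(z)=\int G(z,s)\,\lambda(ds)$. We call a finite nonnegative measure $\lambda$ with compact support in $E$ \emph{admissible} if $V^\lambda\le q$ on $\supp\lambda$, and we set
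\begin{equation}\label{rho}
\rho=\rho(h_1,h_2)=\sup_{\lambda\text{ admissible}}\ \min\Big\{\tfrac32,\ \inf_{b<x\le3/2}\big(x+V^\lambda(x)\big)\Big\}.
\end{equation}

We use the Maria--Frostman domination principle \cite[Section~5.1]{AG}: if a nonnegative superharmonic function in the half-plane majorizes a finite-valued potential $V^\lambda$ on $\supp\lambda$, then it majorizes $V^\lambda$ everywhere. Also, $G(\cdot,s)$ is convex on $[0,s)$ and vanishes at $0$, so
\begin{equation}\label{convex}
G(x,s)\le\frac xy\,G(y,s),\qquad 0<x\le y<s.
\end{equation}

\begin{lemma}\label{l:rho}
\begin{enumerate}[(a)]
\item We have $1-h_1<\rho\le3/2$. More precisely, let $\Theta(x)=\arcosh\frac{\abs{2x-a-b}}{b-a}$ for $x\notin(a,b)$. Then
\begin{equation}\label{rholow}
\rho\ge\min_{b\le x\le3/2}\Big(x+\big(\tfrac32-b\big)\frac{\Theta(-x)-\Theta(x)}{\Theta(-b)}\Big).
\end{equation}
\item If $h_1$ and $h_2$ tend to $h\in(0,1)$, then $\rho\to1-h$.
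\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\Theta=0$ on $[a,b]$. The arcsine law on $[a,b]$ has Green potential $\Theta(-x)-\Theta(x)$, $x>0$. On $[a,b]$ this is at most $\Theta(-b)$. Hence the arcsine law multiplied by $(3/2-b)/\Theta(-b)$ is admissible. The expression minimized in \eqref{rholow} is continuous, exceeds $b$, and equals $3/2$ at $x=b$. This proves (a).

(b) If $x$ and $s$ lie in the same component of $E$, then $G(x,s)\ge\log\frac{2a}{b-a}$. So, once $b-a<2a$, an admissible $\lambda$ gives each component a mass of at most $\frac32/\log\frac{2a}{b-a}$, which tends to $0$. By the domination principle, $V^\lambda\le3/2$ everywhere. Fix $x\in(1-h,3/2)$ and $K\ge1$, and apply \eqref{convex} with $y=2K$ to the part of $\lambda$ on $(2K,\infty)$. We get $V^\lambda(x)\le o(1)+3x/(4K)$, uniformly in $\lambda$. It follows that $\limsup\rho\le1-h$, and (a) gives the opposite bound.
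\end{proof}

For $[h_1,h_2]=[0.6,0.8]$ the right-hand side of \eqref{rholow} is $1.069\ldots$, attained near $x=0.6$.

\subsection{Weighted Fekete points and their Blaschke product}
Fix $K\ge1$ and let $\ell\ge1$. Among all finite sets $S\subset E_K$, of any cardinality, choose one that maximizes
\[
\ell\sum_{s\in S}q(s)-\sum_{s,s'\in S,\ s<s'}G(s,s').
\]
Since $G\ge c>0$ on $E_K\times E_K$, this quantity is negative when $\#S>C\ell$. By upper semicontinuity a maximizer exists, and $\#S\le C\ell$. Put $\lambda_\ell=\ell^{-1}\sum_{s\in S}\delta_s$ and $V_\ell=V^{\lambda_\ell}$. Neither adding a point nor removing one increases the maximized quantity. Therefore
\begin{equation}\label{fek}
V_\ell\ge q\ \text{ on }E_K,\qquad\sum_{s'\in S\setminus\{s\}}G(s,s')\le\ell q(s)\ \text{ for }s\in S.
\end{equation}

Let $S_0=S\cap[a,b]$ and $S_1=S\setminus S_0$. The set $S_0$ is nonempty for large $\ell$. Indeed, otherwise $s_*=\min S\ge2+a\ge3a$, and \eqref{convex} and \eqref{fek} would give
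\[
q(a)\le V_\ell(a)\le\tfrac13q(s_*)+C/\ell\le\tfrac13q(a)+C/\ell.
\]
From now on $\ell$ is large. Introduce
\[
\Phi(z)=\prod_{s\in S_0}\frac{z-s}{z+s}\prod_{s\in S_1}\frac{s-z}{s+z},\qquad M(z)=\frac{e^{\ell z}}{\Phi(z)},\qquad r_s=\frac1{\Phi'(s)},\qquad D=\sum_{s\in S_0}r_se^{\ell s}.
\]
Then $\abs\Phi=e^{-\ell V_\ell}$ in the right half-plane, $\abs\Phi=1$ on the imaginary axis, and \eqref{fek} reads
\begin{equation}\label{fek2}
\abs{\Phi(x)}\le e^{-\ell q(x)}\quad(x\in E_K),\qquad\abs{r_s}\le2se^{\ell q(s)}\quad(s\in S).
\end{equation}
Let $x_-=\max S_0$ and $x_+=\min S_1$, with $\min\emptyset=\infty$. In the annulus $x_-<\abs z<x_+$ we have
\begin{equation}\label{laurent}
M(z)=e^{\ell z}\prod_{s\in S_0}\frac{1+s/z}{1-s/z}\prod_{s\in S_1}\frac{1+z/s}{1-z/s}=\sum_{m\in\mathbb Z}M_mz^m,\qquad M_m\ge0.
\end{equation}
By the residue theorem, $M_{-1}=D$. For $x_-<x<x_+$ we have $M(x)=e^{\ell(x+V_\ell(x))}$.

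\begin{lemma}\label{l:growth}
Let $\eps>0$.
\begin{enumerate}[(a)]
\item There is $K$ such that $D\ge e^{\ell(\rho-\eps)}$ for all large $\ell$.
\item If $\rho<3/2$, then for every $K$ and all large $\ell$ there is $x\in(b,3/2]$ with $M(x)\le e^{\ell(\rho+\eps)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an admissible $\lambda$ that attains the supremum in \eqref{rho} up to $\eps/2$, and $K\ge1$ with $\supp\lambda\subset E_K$. By \eqref{fek} and the domination principle, $V_\ell\ge V^\lambda$. Moreover, $x+V_\ell(x)\ge3/2$ for $x\in[a,b]$ and for $x\ge3/2$. Thus
\begin{equation}\label{Mlow}
M(x)\ge e^{\ell(\rho-\eps/2)},\qquad x_-<x<x_+.
\end{equation}

For such $x$, let $N$ be an integer-valued random variable with distribution $p_m=M_mx^m/M(x)$. Each factor in \eqref{laurent} has a log-concave sequence of coefficients. Convolution preserves log-concavity of distributions on $\mathbb Z$ \cite{KG}, so $(p_m)$ is unimodal. Logarithmic differentiation gives
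\begin{gather*}
\E N=\ell x-\sum_{s\in S_0}\frac{2sx}{x^2-s^2}+\sum_{s\in S_1}\frac{2sx}{s^2-x^2},\\
\Var N=\ell x+\sum_{s\in S}\frac{2sx(x^2+s^2)}{(x^2-s^2)^2}.
\end{gather*}
The mean runs from $-\infty$ to $\infty$ on $(x_-,x_+)$. Choose $x$ so that $\E N=-1$. If $x\le3/2$, the sum over $S_1$ is $O(\ell)$. If $x>3/2$, the sum over $S_0$ is $O(\ell)$. In either case the equation $\E N=-1$ shows that $\ell x$ and both sums are $O(\ell)$. Hence $x\le C$ and $\abs{x-s}\ge c/\ell$ for all $s\in S$. It follows that $\Var N\le C\ell^3$, and Chebyshev's inequality gives $p_*:=\max_mp_m\ge c\ell^{-3/2}$.

We claim that $p_{-1}\ge c\ell^{-C}$. This is clear if $-1$ is a mode. Suppose that there is a mode to the right of $-1$; the other case is symmetric. Then $p_m\le p_{-1}$ for $m<-1$. For every integer $I\ge1$,
\[
p_*\le\E(N+1)_+=\E(N+1)_-\le I^2p_{-1}+I^{-1}\Var N.
\]
The choice $I=\lceil2\Var N/p_*\rceil$ proves the claim. Since $D=xM(x)p_{-1}$ and $x>a$, assertion (a) follows from \eqref{Mlow}.

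(b) Suppose that the assertion fails along a sequence $\ell\to\infty$. The measures $\lambda_\ell$ have bounded masses, so we may assume that they converge weakly to a measure $\lambda$ on $E_K$. Every $y\in\supp\lambda$ is a limit of points $s_\ell\in\supp\lambda_\ell$. By \eqref{fek}, for each $n$,
\[
\int\min\{G(s_\ell,s),n\}\,\lambda_\ell(ds)\le q(s_\ell)+n/\ell.
\]
The truncated kernel is continuous. Letting $\ell\to\infty$ and then $n\to\infty$, we get $V^\lambda(y)\le q(y)$. So $\lambda$ is admissible. As $\rho<3/2$, there is $x\in(b,3/2]$ with $x+V^\lambda(x)<\rho+\eps$. But $x\notin E_K$, so $V_\ell(x)\to V^\lambda(x)$. This is a contradiction.
\end{proof}

\subsection{Bounds for two exponential sums}
The first sum below will produce the estimator in the linear model. The second will show that this estimator cannot be improved.

\begin{lemma}\label{l:sums}
\begin{enumerate}[(a)]
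\item The function $F(y)=\sum_{s\in S}r_se^{-sy}$ satisfies $\int_0^\infty F(y)^2dy\le C\ell$.
\item For every $x\in(b,3/2]$ there is a real $\gamma\in L^2(0,\infty)$ with $\norm\gamma_{L^2}\le CM(x)$ such that the function $Q(z)=e^{-\ell z}\int_0^\infty e^{-zy}\gamma(y)\,dy$ satisfies
\begin{equation}\label{Q}
\abs{Q(z)-\mathbf 1_{\{k=0\}}}\le M(x)e^{-\ell(2k+3/2)}
\end{equation}
for $z\in[2k+a,2k+b]$ and $0\le k\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the partial fraction expansion of $1/\Phi$,
\[
\int_0^\infty e^{i\tau y}F(y)\,dy=\sum_{s\in S}\frac{r_s}{s-i\tau}=\frac1{\Phi(\infty)}-\frac1{\Phi(i\tau)}.
\]
Each factor of $1/\Phi(i\tau)$ has modulus one and differs from its limit at infinity by at most $2s/\abs\tau$. So the right-hand side is bounded in modulus by $\min\{2,C\ell/\abs\tau\}$. Plancherel's theorem gives (a).

(b) Put $M^-(z)=\sum_{s\in S_0}r_se^{\ell s}/(z-s)$ and $M^+=M-M^-$. Then $M^-(z)=\sum_{m<0}M_mz^m$ for $\abs z>x_-$, and $M^+(z)=\sum_{m\ge0}M_mz^m$ for $\abs z<x_+$. Since the coefficients are nonnegative,
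\[
\abs{M^-(z)}\le\frac{xM(x)}{\abs z}\quad(\abs z\ge x),\qquad\abs{M^+(z)}\le M(x)\quad(\abs z\le x).
\]
The function
\[
\Phi(z)M^-(z)=e^{\ell z}-\Phi(z)M^+(z)
\]
is rational with real coefficients, vanishes at infinity, and has poles only in $-S$. It is therefore the Laplace transform of a real exponential sum $\gamma$. Use the left-hand expression for $\abs z\ge x$ and the right-hand one for $\abs z\le x$. On the imaginary axis, since $M(x)\ge1$, this gives the bound $CM(x)/(1+\abs z)$. Hence $\norm\gamma_{L^2}\le CM(x)$. On $E_K$ it gives \eqref{Q}, by \eqref{fek2} and \eqref{q}.
\end{proof}

\section{Long-time bounds for multifractional Brownian motion}\label{sec:mbm}

\subsection{Definition and assumptions}
Let $\Wt$ be the Fourier transform of a real white noise. It is normalized so that $\int g\,d\Wt$ is a real Gaussian variable with variance $\norm g_{L^2}^2$ whenever $g\in L^2(\R)$ is Hermitian, that is, $g(-u)=\overline{g(u)}$. The harmonizable mBm \cite{BJR} is
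\[
Y_t=B(t,H_t),\qquad B(t,h)=\int_\R\frac{e^{itu}-1}{\abs u^{h+1/2}}\,\Wt(du).
\]
For fixed $h$, the process $B(\cdot,h)$ is a multiple of fBm, and the factor is bounded for $h\in[h_1,h_2]$. We consider the following conditions, where $0<h_1<h_2<1$.
\begin{enumerate}[(H1)]
\item $H$ maps $[0,\infty)$ into $[h_1,h_2]$, and $\abs{H_t-H_s}\le C\abs{t-s}^\nu$ for some $\nu\in(0,1]$.
\item There is $\Lambda\ge1$ such that $H$ takes both values $h_1$ and $h_2$ on every interval $[t,t+\Lambda]$.
\item $H\in C^\infty[0,\infty)$, and each derivative of $H$ is bounded.
\end{enumerate}
Conditions (H1) and (H2) are in force throughout. We work with continuous versions of all processes.

The covariance $\E Y_sY_t$ equals $s^p+t^p-\abs{t-s}^p$, where $p=H_s+H_t$, multiplied by a factor that lies between two positive constants \cite{ACL}. Hence
\begin{equation}\label{cov}
\E Y_t^2\le Ct^{2H_t},\qquad\E Y_sY_t\ge c\min\{s,t\}^{H_s+H_t}\ge0.
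\end{equation}
By \cite[Lemma~3.1]{DKMR}, for $0\le s\le t\le T$ and $T\ge2$,
\begin{equation}\label{incr}
\E(Y_t-Y_s)^2\le C\abs{t-s}^{2H_t}+C(H_t-H_s)^2\,T^{2h_2}\log^2T.
\end{equation}

The Cameron--Martin space $\HH_T$ of $(Y_t)_{t\le T}$ consists of the functions
\begin{equation}\label{cm}
f(t)=\int_\R\frac{e^{itu}-1}{\abs u^{H_t+1/2}}\,g(u)\,du,\qquad0\le t\le T,
\end{equation}
with Hermitian $g\in L^2(\R)$. The norm $\norm f_{\HH_T}$ is the infimum of $\norm g_{L^2}$ over all such representations.

\subsection{Upper bound for the variance of sums of second-order differences}

\begin{lemma}\label{l:diff}
Let $t_{j+1}\ge t_j+1$. For $1\le j\le n$ let $\mu_j$ be a signed measure on $[t_j,t_j+C_0]$ that has total variation at most $1$ and annihilates affine functions. Then, uniformly in $h\in[h_1,h_2]$,
\[
\Var\sum_{j=1}^n\int B(t,h)\,\mu_j(dt)\le Cn.
\]
\end{lemma}

\begin{proof}
The covariance of the $i$th and $j$th terms is a bounded multiple of $\iint\abs{t-s}^{2h}\mu_i(dt)\mu_j(ds)$. When the supports are far apart, apply Taylor's formula of second order in each variable. This bounds the covariance by $C(1+\abs{i-j})^{2h_2-4}$, which is summable in $j$.
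\end{proof}

\subsection{The Poisson equation for a fractional Laplacian of variable order}
In the rest of this section we also assume (H3). For $f\in C^1[0,T]$ put
\[
\norm f_{*,T}=\sup_{[0,T]}\abs f+\sup_{[0,T]}\abs{f'}+\sup_{\substack{s,t\in[0,T]\\0<\abs{t-s}\le1}}\frac{\abs{f'(t)-f'(s)}}{\abs{t-s}^{H_t/2}}.
\]
Our aim is to solve \eqref{cm} for $g$. Fix $0<\delta<(1-h_2)/2$ and put
\[
\beta=h_2+\delta,\qquad\alpha_t=\beta-H_t\in[\delta,1-\delta].
\]
With $\hat v(u)=\int e^{-itu}v(t)\,dt$ and $c_\alpha=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)$, define
\begin{equation}\label{L}
Lv(t)=\frac1{2\pi}\int_\R e^{itu}\abs u^{\alpha_t}\hat v(u)\,du=c_{\alpha_t}\int_\R\frac{v(t)-v(y)}{\abs{t-y}^{1+\alpha_t}}\,dy.
\end{equation}
The second expression makes sense for all bounded Lipschitz $v$. We apply $L$ to functions on $(0,\infty)$ by extending them as odd functions. Then, for $t>0$,
\[
Lv(t)=\int_0^\infty(v(t)-v(y))J(t,y)\,dy+\kappa(t)v(t),
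\]
where
\[
J(t,y)=c_{\alpha_t}\big(\abs{t-y}^{-1-\alpha_t}-(t+y)^{-1-\alpha_t}\big)\ge0,\qquad\kappa(t)=\frac{2c_{\alpha_t}}{\alpha_t}\,t^{-\alpha_t}.
\]
For a Lipschitz function $\varphi$ with compact support in $(0,\infty)$, put
\[
L^*\varphi(y)=\int_0^\infty\big(\varphi(y)J(y,t)-\varphi(t)J(t,y)\big)\,dt+\kappa(y)\varphi(y).
\]
Near the diagonal the integrand is $O(\abs{t-y}^{\delta/2-1})$, and $L^*\varphi$ is bounded and integrable. Removing a strip around the diagonal and using Fubini's theorem, we obtain
\[
\int_0^\infty vL^*\varphi=\int_0^\infty\varphi Lv
\]
for bounded Lipschitz $v$. For bounded measurable $v$ this identity defines $Lv$ as a distribution on $(0,\infty)$. Finally, let $\omega(t)=\min\{t,1\}$ for $t\ge0$.

\begin{lemma}\label{l:solve}
Let $R\ge2$, and let $f$ be measurable with $\abs f\le\omega$ on $(0,R)$. Then there is $v$ such that $\abs v\le CR^{2\delta}\omega$ on $(0,\infty)$ and $Lv=f$ on $(0,R)$.
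\end{lemma}

\begin{proof}
We first construct a Lipschitz function $w$ with
\begin{equation}\label{barrier}
0\le w\le\omega\ \text{ on }(0,\infty),\qquad Lw\ge cR^{-2\delta}\omega\ \text{ on }(0,R).
\end{equation}
For the odd extension of $\omega$ and $t,y>0$ we have $2\omega(t)-\omega(t+y)-\omega(t-y)\ge0$. Hence $L\omega\ge0$ on $(0,\infty)$. Let $U=\{t\ge1:\alpha_t\le2\delta\}$. On $U\cap(0,R)$ we have $L\omega\ge\kappa\ge cR^{-2\delta}$. The function
\[
\zeta(t)=(2-\alpha_t/\delta)_+\min\{1,(t-1)_+\}
\]
is Lipschitz, takes values in $[0,1]$, and vanishes off $U$. In particular, $\abs{L\zeta}\le C$. By (H2), $\int_{t+1}^{t+\Lambda+3}\zeta\ge c$ for all $t>0$. Also $J(t,y)\ge c\,\omega(t)$ for $y\in[t+1,t+\Lambda+3]$. Therefore
\[
-L\zeta(t)=\int_0^\infty\zeta(y)J(t,y)\,dy\ge c\,\omega(t),\qquad t\notin U.
\]
So $w=\omega-c_1R^{-2\delta}\zeta$ satisfies \eqref{barrier} if $c_1$ is small.

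Now let $\varphi\in C_c^\infty(0,R)$. Since $J\ge0$, we have pointwise
\[
L^*\abs\varphi\le(\sgn\varphi)L^*\varphi\le\abs{L^*\varphi}.
\]
Together with \eqref{barrier}, this gives
\[
\abs{\int f\varphi}\le CR^{2\delta}\int\abs\varphi Lw=CR^{2\delta}\int wL^*\abs\varphi\le CR^{2\delta}\int\omega\abs{L^*\varphi}.
\]
By the Hahn--Banach theorem, the functional $L^*\varphi\mapsto\int f\varphi$ extends to $L^1(\omega\,dy)$ with norm at most $CR^{2\delta}$. The extension is integration against a function $v$ with the required properties.
\end{proof}

Denote by $W_2^s$ the $L^2$ Sobolev spaces. We need the interior estimate for hypoelliptic pseudodifferential operators, see \cite[Section~4]{Hor} or \cite[Sections~5 and~7]{Shu}. Let $0\le m_0\le1$, and let a smooth symbol $p$ on $\R\times\R$ satisfy
\begin{equation}\label{symbol}
\begin{gathered}
c(1+\abs u)^{m_0}\le p(x,u)\le C(1+\abs u),\\
\abs{\partial_u^j\partial_x^kp(x,u)}\le C_{jk}\,p(x,u)(1+\abs u)^{-j+k/2}.
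\end{gathered}
\end{equation}
Then the operator $P$ with symbol $p$ has a parametrix with symbol in $S^{-m_0}_{1,1/2}$. Consequently, for $v\in L^2$ supported in $[-4,4]$,
\begin{equation}\label{interior}
\norm v_{W_2^{s+m_0}(-1,1)}\le C\big(\norm{Pv}_{W_2^s(-2,2)}+\norm v_{L^2}\big).
\end{equation}
The constant depends only on $s$, $m_0$ and the constants in \eqref{symbol}.

\begin{lemma}\label{l:reg}
Let $R\ge8$. Suppose that $\abs v\le A\omega$ on $(0,\infty)$ and $Lv=f$ on $(0,R)$, where $f(0)=0$ and $\norm f_{*,R}\le A$. Then there is a function $0\le\chi\le1$, equal to $1$ on $(0,R/4]$ and to $0$ on $[R,\infty)$, such that the odd extension $v_1$ of $\chi v$ satisfies
\[
\norm{v_1}_{W_2^{\beta+1/2}(\R)}\le CAR^{1/2}.
\]
\end{lemma}

\begin{proof}
Fix a small $d_0\le1/8$. For $0<\tau\le R/2$ put $d=d_0\omega(\tau)$. We first prove that
\begin{equation}\label{local}
\norm{v(\tau+d\,\cdot)}_{W_2^{\beta+1/2}(-1,1)}\le CA\omega(\tau).
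\end{equation}
Take $\psi\in C_c^\infty(-4,4)$ equal to $1$ on $[-3,3]$. Put $\psi_\tau(y)=\psi((y-\tau)/d)$ and $v_\tau(x)=\psi(x)v(\tau+dx)$. Then $\norm{v_\tau}_{L^2}\le CA\omega(\tau)$. Let $\tilde\alpha(x)=\alpha_{\tau+d\iota(x)}$, where $\iota\colon\R\to[-4,4]$ is a fixed smooth map with bounded derivatives and $\iota(x)=x$ on $[-3,3]$. Let $\tilde L$ be the operator \eqref{L} on the whole line with order $\tilde\alpha$.

Split $v=\psi_\tau v+(1-\psi_\tau)v$ on $(0,\infty)$ and write $t=\tau+dx$. In the sense of distributions on $\abs x<2$, the equation $Lv=f$ becomes
\begin{multline}\label{rescaled}
\tilde Lv_\tau(x)=d^{\alpha_t}\Big(f(t)+\int_0^\infty(1-\psi_\tau(y))v(y)J(t,y)\,dy\\
-c_{\alpha_t}\int_0^\infty\frac{\psi_\tau(y)v(y)}{(t+y)^{1+\alpha_t}}\,dy\Big).
\end{multline}
Let $h$ be the minimum of $H$ on $[\tau-4d,\tau+4d]$. We claim that the right-hand side, as a function of $x$, has norm at most $CA\omega(\tau)$ in the H\"older space $C^{1+h/2}(-2,2)$.

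For the first term this follows from $\abs f\le A\omega$, from $d\le\omega(\tau)$, and from the boundedness of the $x$-derivatives of $d^{\alpha_t}$. Consider the two integrals. If $\tau\ge1$, their kernels and the first two $x$-derivatives of the kernels are $O((1+\abs{t-y})^{-1-\delta/2})$ on the regions of integration, and $\abs v\le A$. If $\tau<1$, substitute $y=\tau y'$ and $t=\tau t'$, so that $t'=1+d_0x$ and
\[
d^{\alpha_t}J(t,y)\,dy=d_0^{\alpha_t}c_{\alpha_t}\big(\abs{t'-y'}^{-1-\alpha_t}-(t'+y')^{-1-\alpha_t}\big)\,dy'.
\]
On the region $\abs{y'-1}\ge3d_0$, this kernel and its first two $x$-derivatives are $O((1+y')^{-2-\delta/2})$. In the last integral of \eqref{rescaled} we have $y'\in[1/2,3/2]$, and the rescaled kernel has bounded derivatives. Since $\abs{v(y)}\le A\tau y'$, both integral terms are $O(A\tau)$ in $C^2(-2,2)$. The claim is proved.

Let $0\le\eta\le1$ be a smooth compactly supported function equal to $1$ on $[-1,1]$, and put
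\[
p(x,u)=\eta(u)+(1-\eta(u))\abs u^{\tilde\alpha(x)}.
\]
By the Cauchy--Schwarz inequality, $P-\tilde L$ maps $L^2$ boundedly into $C^2(-2,2)$. Let $m_0$ be the largest multiple of $d_0$ not exceeding $\inf\tilde\alpha$; it takes finitely many values. By (H3), the bounds \eqref{symbol} hold uniformly in $\tau$. The number $s=\beta+\frac12-m_0$ is at most $h+\frac12+Cd_0$. If $d_0$ is small, it is less than $1+h/2$ by a fixed margin. Hence $\norm{Pv_\tau}_{W_2^s(-2,2)}\le CA\omega(\tau)$, and \eqref{interior} gives \eqref{local}.

Choose points $\tau_j\le R/2$ that form a geometric progression in $(0,1]$ and an arithmetic progression in $[1,R/2]$. Take the ratio and the step, depending only on $d_0$, so that the middle halves of the intervals $\tau_j+d_0\omega(\tau_j)(-1,1)$ cover $(0,R/4]$. There are smooth $\chi_j\ge0$, supported in these intervals and bounded in $C^2$ after rescaling, such that $\chi=\sum_j\chi_j$ is at most $1$ and equals $1$ on $(0,R/4]$. By \eqref{local} and scaling,
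\[
\norm{\chi_jv}_{W_2^{\beta+1/2}(\R)}\le CA\,\omega(\tau_j)^{1-\beta}.
\]
As $\beta<1$, the terms with $\tau_j<1$ contribute at most $CA$ in total. There are $O(R)$ other terms, and they are supported in intervals of fixed length with bounded overlap. The squared Sobolev norm of their sum is thus at most a constant times the sum of their squared norms. So they contribute at most $CAR^{1/2}$.
\end{proof}

\subsection{Upper bound for the Cameron--Martin norm on a long interval}
The main result of this section says that, on smooth perturbations, the Cameron--Martin norm of mBm grows hardly faster than that of white noise.

\begin{theorem}\label{th:cm}
Assume (H1)--(H3), and let $\eps>0$. For all $T\ge2$ and all $f\in C^1[0,T]$ with $f(0)=0$ and $\norm f_{*,T}<\infty$, we have $f\in\HH_T$ and
\[
\norm f_{\HH_T}\le CT^{1/2+\eps}\norm f_{*,T}.
\]
\end{theorem}

\begin{proof}
Let $\norm f_{*,T}\le1$. Continue $f$ beyond $T$ by its tangent line, and multiply by a smooth cutoff that equals $1$ on $[0,T]$ and $0$ on $[T+1,\infty)$. As $H$ is Lipschitz, $\norm f_{*,R}\le C$ for every $R$. In particular, $\abs f\le C\omega$.

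Let $R\ge8T$, and take $v$, $\chi$ and $v_1$ from Lemmas~\ref{l:solve} and~\ref{l:reg}, with $A=CR^{2\delta}$. The function $g(u)=(2\pi)^{-1}\abs u^{\beta+1/2}\hat v_1(u)$ is Hermitian and odd. Because it is odd, the term $-1$ in \eqref{cm} contributes nothing, and the integral \eqref{cm} equals the first expression for $Lv_1(t)$ in \eqref{L}. This expression converges absolutely. Mollifying $v_1$ shows that it agrees with the distributional definition. Hence
\[
\norm{Lv_1}_{\HH_T}\le CR^{1/2+2\delta}.
\]
On $[0,T]$ the remainder is
\[
f(t)-Lv_1(t)=-\int_{R/4}^\infty(1-\chi(y))v(y)J(t,y)\,dy.
\]
It vanishes at $t=0$. For $t\le T$ and $y\ge2T$, the kernel $J$ and its first two $t$-derivatives are $O(Ty^{-2})$. Therefore $\norm{f-Lv_1}_{*,T}\le CTR^{2\delta-1}$. This is at most $1/2$ if $R=C_1T^{1/(1-2\delta)}$ with $C_1$ large.

Repeat the construction for the remainder, and so on. We obtain a series that converges to $f$ uniformly and converges geometrically in $\HH_T$. Thus
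\[
\norm f_{\HH_T}\le CT^{(1/2+2\delta)/(1-2\delta)}.
\]
It remains to take $\delta$ small.
\end{proof}

\section{Optimal rates of drift parameter estimation}\label{sec:est}

\subsection{Linear model}
Suppose that $X_t=\theta t+Y_t$ is observed on $[0,T]$ and that $H$ is known. Denote the minimax risk over all estimators by
\[
\mathcal R_T=\inf_{\tilde\theta}\sup_{\theta\in\R}\E_\theta(\tilde\theta-\theta)^2.
\]

\begin{theorem}\label{th:lin}
Assume (H1) and (H2), and let $\rho$ be given by \eqref{rho}.
\begin{enumerate}[1)]
\item For every $\rho'<\rho$ there are linear unbiased estimators $\hat\theta_T$ such that $\Var\hat\theta_T\le T^{-2\rho'}$ for all large $T$.
\item If (H3) also holds, then
\[
\lim_{T\to\infty}\frac{\log\mathcal R_T}{\log T}=-2\rho.
\]
In this case $\mathcal R_T$ equals the variance of the maximum likelihood estimator.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Fix a small $\eps>0$. Take $K$ from Lemma~\ref{l:growth}(a), put $\ell=(1-\eps)\log T$, and let $S$, $r_s$ and $D$ be as in Section~\ref{sec:pot}.

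For $h\in[h_1,h_2]$ and $j\ge0$, condition (H2) provides a time $t_j(h)$ in the interval $[j(\Lambda+1),j(\Lambda+1)+\Lambda]$ at which $H$ equals $h$. Let $I_h$ denote piecewise linear interpolation at these times. Then
\[
I_hX(t)=\theta t+I_h[B(\cdot,h)](t).
\]
Fix $\varphi\in C_c^\infty(1/4,3/4)$ with $\int\varphi=1$, and put $\varphi_T(t)=T^{-1}\varphi(t/T)$. Each $s\in S$ has the form $s=2k+1-h$ with $h\in[h_1,h_2]$. Define
\[
A_s=(-1)^{k+1}\int\varphi_T^{(2k+1)}(t)\,I_hX(t)\,dt,\qquad\hat\theta_T=\frac1D\sum_{s\in S}r_se^{\ell s}A_s.
\]
For large $T$ this uses only values of $X$ on $[0,T]$. Integration by parts gives
\[
A_s=\theta\mathbf 1_{\{k=0\}}+\int_\R i\,\sgn(u)\abs u^{s-1/2}\hat\varphi(-Tu)\,\Wt(du)+e_s,
\]
where
\[
e_s=(-1)^{k+1}\int\varphi_T^{(2k+1)}(t)\big(I_h[B(\cdot,h)](t)-B(t,h)\big)\,dt.
\]
By the definition of $D$, the estimator is unbiased.

Split the integral $e_s$ at the times $t_j(h)$. Each of the $O(T)$ pieces is the integral of $B(\cdot,h)$ against a measure that annihilates affine functions and has total variation $O(T^{-2k-2})$. By Lemma~\ref{l:diff}, the standard deviation of $e_s$ is at most $CT^{-2k-3/2}$. By \eqref{fek2} and \eqref{q}, $\abs{r_s}e^{\ell s}\le CT^{2k+3/2}$. So the terms $e_s$ together contribute at most $C\ell/D$ to the standard deviation of $\hat\theta_T$.

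The sum of the stochastic integrals in $\hat\theta_T$ has variance
\[
\frac2{D^2}\int_0^\infty\abs{\hat\varphi(Tu)}^2F\big(\log(1/u)-\ell\big)^2\,\frac{du}u.
\]
By Lemma~\ref{l:sums}(a), the integral over $u\le e^{-\ell}$ is at most $C\ell$. For $u>e^{-\ell}$ we have $Tu\ge T^\eps$ and
\[
\abs{F(\log(1/u)-\ell)}\le C\ell\,T^{3/2}(Tu)^{2K+1}.
\]
Since $\hat\varphi$ decreases faster than any power, the integral over $u>e^{-\ell}$ is $O(1)$. Altogether,
\[
(\Var\hat\theta_T)^{1/2}\le C\ell/D\le C\,T^{-(1-\eps)(\rho-\eps)}\log T.
\]
This proves 1).

2) Let $f(t)=t$. By Theorem~\ref{th:cm}, $f\in\HH_T$. By the Cameron--Martin formula, the maximum likelihood estimator is a sufficient statistic with law $N(\theta,\norm f_{\HH_T}^{-2})$. Hence $\mathcal R_T=\norm f_{\HH_T}^{-2}$. In view of 1), it remains to prove that
\begin{equation}\label{goal}
\norm f_{\HH_T}\le T^{\rho+o(1)}.
\end{equation}
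If $\rho=3/2$, this follows from Theorem~\ref{th:cm}, because $\norm f_{*,T}=T+1$.

Let $\rho<3/2$. Fix $\eps>0$ and $K\ge1/\eps$. Put $\ell=(1+\eps)\log T$ and $\mathcal M=e^{\ell(\rho+\eps)}$. Take $x$ from Lemma~\ref{l:growth}(b) and $\gamma$ from Lemma~\ref{l:sums}(b). We imitate the drift by the low-frequency function
\[
f_0(t)=\int_0^{e^{-\ell}}\frac{\sin tu}{u^{H_t+1}}\,\gamma\big(\log(1/u)-\ell\big)\,du.
\]
It has the form \eqref{cm} with
\[
g(u)=\frac{\sgn u}{2i\abs u^{1/2}}\,\gamma\big(\log(1/\abs u)-\ell\big)\mathbf 1_{\{\abs u<e^{-\ell}\}}.
\]
Therefore $\norm{f_0}_{\HH_T}\le\norm\gamma_{L^2}\le C\mathcal M$. Expanding the sine, we get
\[
f_0(t)=\sum_{k=0}^\infty\frac{(-1)^kt^{2k+1}}{(2k+1)!}\,Q(2k+1-H_t).
\]
For $k\le K$ we use \eqref{Q}. For $k>K$ the Cauchy--Schwarz inequality gives $\abs{Q(2k+1-H_t)}\le C\mathcal Me^{-2k\ell}$, and $T^{2k+1}e^{-2k\ell}=T^{1-2k\eps}\le T^{-1}$. Consequently,
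\begin{equation}\label{res}
\sup_{[0,T]}\abs{f-f_0}\le CT^{-1/2}\mathcal M.
\end{equation}

By (H3), for $t\le T$ and $0<u<1$, the $N$th derivative in $t$ of $u^{-H_t-1}\sin tu$ is bounded by $C_NTu^{-h_2}(1+\abs{\log u})^N$. The Cauchy--Schwarz inequality then gives
\[
\norm{f-f_0}_{C^N[0,T]}\le C_NT\mathcal M.
\]
Interpolating between this bound and \eqref{res} on unit intervals, we obtain
\[
\norm{f-f_0}_{*,T}\le C\norm{f-f_0}_{C^2[0,T]}\le C_NT^{-1/2+3/N}\mathcal M.
\]
Take $N\ge3/\eps$. By Theorem~\ref{th:cm}, $\norm{f-f_0}_{\HH_T}\le CT^{2\eps}\mathcal M$. Thus $\norm f_{\HH_T}\le CT^{2\eps+(1+\eps)(\rho+\eps)}$, and \eqref{goal} follows.
\end{proof}

\subsection{Multifractional Ornstein--Uhlenbeck process}
Now suppose that $H$ is known and that we observe
\[
X_t=x_0+\theta Z_t+Y_t,\qquad Z_t=\int_0^tX_s\,ds,\qquad0\le t\le T,
\]
where $x_0$ is a constant. Denote the law of $X$ on $C[0,T]$ by $\P_\theta^T$. Solving the equation for $Z$, we get
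\begin{equation}\label{Z}
Z_t=\int_0^te^{\theta(t-s)}(x_0+Y_s)\,ds.
\end{equation}

Here a single level, $h_*=(h_1+h_2)/2$, is enough. Take $n=\lfloor T/(8\Lambda)\rfloor$ consecutive blocks of length $4\Lambda$ in $[T/2,T]$. By (H2), in each block $H$ takes successively the values $h_2,h_1,h_2,h_1$. So the $j$th block contains times $\sigma_j<\tau_j<\tau_j'$ such that
\[
H_{\sigma_j}=H_{\tau_j}=H_{\tau_j'}=h_*,\qquad H([\sigma_j,\tau_j])=[h_1,h_*],\qquad\max_{[\tau_j,\tau_j']}H=h_2.
\]
By (H1), the differences $\tau_j-\sigma_j$ and $\tau_j'-\tau_j$ lie in $[c,4\Lambda]$. Put
\[
\mu_j(f)=\frac{f(\tau_j')-f(\tau_j)}{\tau_j'-\tau_j}-\frac{f(\tau_j)-f(\sigma_j)}{\tau_j-\sigma_j},\qquad\mu=\sum_{j=1}^n\mu_j,
\]
and consider the estimator
\begin{equation}\label{ouest}
\hat\theta_T=\frac{\mu(X)}{\mu(Z)}=\theta+\frac{\mu(Y)}{\mu(Z)}.
\end{equation}

\begin{lemma}\label{l:den}
Let $A>0$ and $0<\eps<h_2-h_1$. For all large $T$ and all $\abs\theta\le A$, the Gaussian variable $\mu(Z)$ has standard deviation at least $cT^{1+h_2-\eps/4}$.
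\end{lemma}

\begin{proof}
By \eqref{Z}, $\mu(Z)$ differs by a constant from $\int_0^Tm(s)Y_s\,ds$. Here $m=\sum_jm_j$, and $m_j(s)$ is the value of $\mu_j$ on the function $t\mapsto e^{\theta(t-s)}\mathbf 1_{\{t\ge s\}}$.

For $s\le\sigma_j$ we have $m_j(s)\ge0$, because the exponential is convex. On $(\sigma_j,\tau_j]$ we have $\abs{m_j}\le C$. On $(\tau_j,\tau_j']$ we have $m_j\ge c$. After $\tau_j'$ the function $m_j$ vanishes.

It follows that the negative part $m_-$ is bounded and is supported in $\{H\le h_*\}$. By \eqref{cov}, $\int m_-Y$ has standard deviation at most $CT^{1+h_*}$. On the other hand, each interval $(\tau_j,\tau_j']$ contains a subinterval of length $c$ on which $H\ge h_2-\eps/4$ and $m_+\ge c$. All covariances of $Y$ are nonnegative, so \eqref{cov} gives
\[
\Var\int_0^Tm_+(s)Y_s\,ds\ge cn^2T^{2h_2-\eps/2}.
\]
Since $h_2-\eps/4>h_*$, the triangle inequality in $L^2$ completes the proof.
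\end{proof}

\begin{lemma}\label{l:Z}
Assume (H3), and let $\theta<0$. For every $\eps>0$ and all $T\ge2$,
\[
\E\norm Z_{\HH_T}^2\le CT^{1+2h_2+\eps}.
\]
\end{lemma}

\begin{proof}
Put
\[
\Xi=\sup_{[0,T]}\abs Y+\sup_{\substack{s,t\in[0,T]\\0<\abs{t-s}\le1}}\frac{\abs{Y_t-Y_s}}{\abs{t-s}^{H_t/2}}.
\]
By \eqref{Z} and the equation $Z'=x_0+\theta Z+Y$, we have $\norm Z_{*,T}\le C(1+\Xi)$.

Cover $[0,T]$ by $O(T)$ intervals $I$ of a fixed small length, with neighbours overlapping by at least half, such that $\max_IH\le\frac32\min_IH$. By \eqref{incr} and (H3), for $s,t\in I$ the standard deviation of $Y_t-Y_s$ is at most $CT^{h_2}(\log T)\abs{t-s}^{\min_IH}$. Kolmogorov's criterion and \eqref{cov} show that, for every $p$, the H\"older norm of $Y$ on $I$ of order $\frac34\min_IH$ has $L^p$ norm at most $C_pT^{h_2}\log T$. Summing the $p$th moments over $I$, we get
\[
\E\Xi^2\le C_pT^{2h_2+2/p}\log^2T.
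\]
It remains to take $p$ large and to apply Theorem~\ref{th:cm} to each path of $Z$.
\end{proof}

\begin{theorem}\label{th:ou}
Assume (H1) and (H2).
\begin{enumerate}[1)]
\item Let $A>0$ and $0<\eps<h_2-h_1$. For large $T$ the estimator \eqref{ouest} satisfies
\[
\sup_{\abs\theta\le A}\P_\theta^T\Big(\big|\hat\theta_T-\theta\big|>T^{-h_2-1/2+\eps}\Big)\le CT^{-\eps/4}.
\]
If $T_*=2^{\lfloor\log_2T\rfloor}$, then $\hat\theta_{T_*}-\theta=O(T^{-h_2-1/2+\eps})$ almost surely for every $\theta\in\R$. In particular, $\hat\theta_{T_*}$ is strongly consistent.
\item Assume also (H3). Let $\theta<0$, $\eps>0$ and $d_T=T^{-h_2-1/2-\eps}$. Then the total variation distance between $\P_\theta^T$ and $\P_{\theta-3d_T}^T$ tends to zero. Consequently,
\[
\liminf_{T\to\infty}\ \inf_{\tilde\theta}\ \max_{\theta'\in\{\theta,\,\theta-3d_T\}}\P_{\theta'}^T\big(|\tilde\theta-\theta'|>d_T\big)\ge\tfrac12,
\]
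where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

\begin{proof}
1) The measures $\mu_j$ are supported in $\{H=h_*\}$, have bounded total variation, and annihilate affine functions. By Lemma~\ref{l:diff}, $\Var\mu(Y)\le CT$. Hence
\[
\P\big(\abs{\mu(Y)}>T^{1/2+\eps/2}\big)\le CT^{-\eps}.
\]
By Lemma~\ref{l:den}, the density of $\mu(Z)$ is at most $CT^{-1-h_2+\eps/4}$. Hence
\[
\P\big(\abs{\mu(Z)}\le T^{1+h_2-\eps/2}\big)\le CT^{-\eps/4}.
\]
The first assertion now follows from \eqref{ouest}, and the second from the Borel--Cantelli lemma.

2) Put $d=3d_T$. The map $X\mapsto X-x_0-(\theta-d)\int_0^\cdot X_s\,ds$ is a homeomorphism of $C[0,T]$. It sends $\P_{\theta-d}^T$ to the law of $Y$, and $\P_\theta^T$ to the law of $Y+dZ$, with $Z$ given by \eqref{Z}. Let $\mathcal I=\E\norm Z_{\HH_T}^2$. By Lemma~\ref{l:Z}, $d^2\mathcal I\le CT^{-\eps}$.

Restrict $Y$ and $Z$ to a finite set of times, and let $\Sigma$ be the covariance matrix of the restricted $Y$. Since $Z\in\HH_T$, both restricted vectors lie in the range of $\Sigma$. Applying $\Sigma^{-1/2}$ on that range, we obtain a jointly Gaussian pair $(\xi,U)$ in which $\xi$ is standard and $\abs U\le\norm Z_{\HH_T}$. In particular, $\E\abs U^2\le\mathcal I$. The vector $\xi+dU$ has mean $d\,\E U$ and covariance $\mathrm{Id}+\Gamma$, where
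\[
\Gamma=d\,\E\big(U\xi^\top+\xi U^\top\big)+d^2\operatorname{Cov}U.
\]
By Bessel's inequality, the Hilbert--Schmidt norm of $\Gamma$ is at most $2d\sqrt{\mathcal I}+d^2\mathcal I$. For large $T$ this is less than $1/2$. The Kullback--Leibler divergence of the law of $\xi+dU$ from that of $\xi$ is then
\[
\tfrac12\big(d^2\abs{\E U}^2+\operatorname{tr}\Gamma-\log\det(\mathrm{Id}+\Gamma)\big)\le\tfrac12\big(d^2\mathcal I+\norm\Gamma_{\mathrm{HS}}^2\big)\le CT^{-\eps}.
\]
The bound does not depend on the set of times. Cylinder sets form an algebra that generates the Borel $\sigma$-field of $C[0,T]$. So, by Pinsker's inequality, the total variation distance between the two laws is $O(T^{-\eps/2})$.

Finally, for any estimator the events $\{|\tilde\theta-\theta|\le d_T\}$ and $\{|\tilde\theta-\theta+3d_T|\le d_T\}$ are disjoint. The sum of the two error probabilities is therefore at least $1-O(T^{-\eps/2})$.
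\end{proof}

\begin{rem}
Theorems~\ref{th:lin} and~\ref{th:ou} identify the exponents only. They do not determine logarithmic factors or exact constants. The two models behave differently as the range of $H$ shrinks to a point $h$. By Lemma~\ref{l:rho}(b), the exponent of the linear model tends to its value $1-h$ for fBm. The exponent of the mean-reverting model tends to $h+1/2$, whereas its value for fBm is $1/2$.
\end{rem}

\end{document}
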